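# Time versus Rounds in PAExact Learning under a Known Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAExact learner sees only random counterexamples to the hypotheses it proposes. Bshouty and Gavinsky [BG02] boosted every PAC learner into this model, also in parallel, and obtained exact learning under the uniform distribution. Their boosters never use the fact that this distribution is known. We ask how many rounds of queries that knowledge can save.

The answer depends on the running time. Consider classes with a consistent-hypothesis finder. To reach error $M^{-k}$ with about $M$ queries under the uniform distribution, the number of rounds necessary and sufficient in the worst case is

1. *$k$, with unlimited computation.*

2. *$2k-1$, in polynomial time, for constant $k$ and polynomial $M$, if Learning With Errors is hard.*

3. *$2k-1+\binom{k-\tau}{2}$, for black-box learners that run in time about $M^\tau$.*

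Hence exact learning over $\{0,1\}^n$ from polynomially many uniform counterexamples takes $\Theta(n/\log n)$ rounds with unlimited computation, and $\Theta(n^2/\log^2 n)$ rounds for polynomial-time black-box learners.

For unlimited computation we also characterize the number of rounds for every class and every known distribution. It is the depth of the deepest Cantor-like subset of the class.

## 1. Introduction

We study parallel learning in the Probably Exact (PExact) model [B97] and the Probably Almost Exact (PAExact) model [BJT02]. In both, the learner proposes a hypothesis and receives a point drawn from a distribution $D$ conditioned on the hypothesis being wrong. A parallel learner proposes many hypotheses at once and waits for all the answers. This is one *round*.

A round is a period in which hypotheses are put to use and their failures are collected. Computing between rounds is usually much cheaper. A learner that knows $D$ can draw points by itself, so it may hope to replace rounds by computation. We determine how far this is possible.

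In [B97], Bshouty showed that many classes of formulas have no efficient parallel exact learner. Bshouty, Jackson and Tamon [BJT02] gave positive parallel results for PAExact learning. Bshouty and Gavinsky [BG02] proved that PAC-learnability implies PAExact-learnability. Their parallel booster uses $2^{O(k)}$ rounds to raise an inverse polynomial error to the power $k$. Further boosters with $\mathrm{polylog}(1/\eta)$ queries for error $\eta$ appear in [B04, GU21]. All these boosters are distribution-free.

Sequential exact learning from random counterexamples is studied in [AD17, BLMMN26]. The lower bounds for parallel boosting in [KL23, LWY24] count rounds of calls to a weak learner as a function of its advantage. We know of no earlier tight bound on rounds of counterexamples under a known distribution, or of a tradeoff between such rounds and time.

We have three results. The first concerns unlimited computation. Benedek and Itai [BI91] showed that PAC learning under a fixed $D$ is governed by the metric $\Pr_D[f\ne g]$. We show that this metric also determines the number of rounds, for each class separately. For exact learning our upper and lower bounds agree to the round. In the worst case each round divides the error by about the number of queries.

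The second result concerns learners that use the class only by evaluating concepts and finding consistent ones. The boosters above are of this kind. With $M$ queries and time $M^\tau$, up to polynomial factors in the problem size, error $M^{-k}$ takes exactly

$$R(k,\tau)=2k-1+\binom{k-\tau}{2}$$

rounds, where the binomial is $0$ for $k-\tau<2$. The exponent of the error does not improve at all between $R(k,\tau)$ and $R(k+1,\tau)-1$ rounds.

The two terms have different causes. A learner can label its own points by its current hypothesis, but these labels are reliable only in regions much larger than the current error. This doubles the number of rounds. The learner must also have time to hit those regions, and this costs the binomial term. The main difficulty in the lower bound is that the teacher, in finding a counterexample, performs an exponential search on the learner's behalf.

The third result shows that the doubling affects all polynomial-time algorithms, if Learning With Errors (LWE) is hard. The hard class consists of differences of affine subspaces. We prove the binomial term only for black-box learners.

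The table gives the number of rounds for error $M^{-k}$.

| time | $k=1$ | 2 | 3 | 4 | 5 | 6 | general $k$ |
|---|---|---|---|---|---|---|---|
| $M$ | 1 | 3 | 6 | 10 | 15 | 21 | $k(k+1)/2$ |
| $M^2$ | 1 | 3 | 5 | 8 | 12 | 17 | $2k-1+\binom{k-2}{2}$ |
| $M^k$ | 1 | 3 | 5 | 7 | 9 | 11 | $2k-1$ |
| unlimited | 1 | 2 | 3 | 4 | 5 | 6 | $k$ |

Section 2 defines the models and Section 3 treats unlimited computation. Section 4 gives the booster and Section 5 the matching lower bound. Section 6 gives the lower bound from LWE.

## 2. Learning Models and Definitions

The domain $X$ is finite and $n=\lceil\log|X|\rceil$. Logarithms are to base 2. The target $f$ belongs to a class $C$ of Boolean functions on $X$, and the learner knows $D$.

A hypothesis may be randomized, and $h(x)\in[0,1]$ is the probability that it outputs 1. Put $\rho(h,g)=\mathbf E_{x\sim D}|h(x)-g(x)|$. The *error* of $h$ is $\rho(h,f)$. A learner *reaches error $\eta$* if for every target its output has error at most $\eta$ with probability at least $3/4$. For Boolean $H$ and $G\subseteq X$, the function $H\oplus G$ is $H$ with its values flipped on $G$.

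**Equivalence Query according to $D$ ($\mathrm{EQ}_D$)** [B97, BG02]. The *error measure* of $h$ gives the example $(x,f(x))$ mass $D(x)|h(x)-f(x)|$. The teacher answers with a sample from this measure, normalized, or with "YES" if the measure is zero.

**Round.** The learner submits a list of hypotheses, which need not be distinct, and receives independent answers to all of them.

**Black-box learner.** Here $D$ is uniform, and the concepts are named by the strings of $\{0,1\}^w$. The learner knows $X$ and $w$, and has two oracles:

- $\mathrm{Eval}(\nu,x)$ returns the value at $x$ of the concept named $\nu$. It costs 1.
- $\mathrm{Cons}(S)$ returns the name of a concept consistent with the labeled sample $S$, or "none" if there is no such concept. It costs $|S|+1$.

Hypotheses are programs that may call both oracles. The learner has *work* $T$ if it spends at most $T$ in total and each hypothesis spends at most $T$ per evaluation. Other computation is free. The learner must succeed for every class and every correct pair of oracles.

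We use three standard facts.

**Fact A** [BEHW89]. Let $C$ have VC-dimension $d\ge1$, and draw $\ell$ examples from any distribution. For a suitable $\ell=O((d\log(2/\alpha)+\log(1/\delta))/\alpha)$, with probability at least $1-\delta$ all consistent concepts have error at most $\alpha$ under that distribution. If $|C|\le2^w$, then for every $\ell$ the failure probability is at most $2^w(1-\alpha)^\ell$.

**Fact B.** Answers drawn from two error measures $\mu,\mu'$, not both zero, can be coupled to differ with probability at most $\|\mu-\mu'\|_1/\max(\|\mu\|_1,\|\mu'\|_1)$.

**Fact C.** Suppose an algorithm adaptively inspects at most $N$ of a family of independent events, each of probability at most $p$. It finds $v$ that hold with probability at most $\binom Nv p^v\le\min\{(Np)^v,(eNp/v)^v\}$.

## 3. Rounds with Unlimited Computation

Fix an integer $M\ge2$ and $\eta\ge0$. A *Cantor set of level 1* is a pair of concepts at distance more than $2\eta$. A *Cantor set of level $r+1$* is a union of $M$ Cantor sets $K_1,\dots,K_M$ of level $r$, called its *parts*, such that

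$$\rho(K_i,K_j)>M\cdot\max(\operatorname{diam}K_i,\operatorname{diam}K_j)\qquad(i\ne j).$$

The distance between two sets is the least distance between their members. The *rank* of $C$ is the largest level of a Cantor set in $C$, or 0 if there is none. This section proves

**Theorem 1** *Let $C$ have VC-dimension $d$ and rank $\kappa\ge1$.*

1. *A learner can reach error $2\eta$ in $\kappa$ rounds, with $O(M^2(d\log M+\log\kappa))$ queries per round and all hypotheses in $C$.*

2. *Every learner that reaches error $\eta$ in fewer than $\kappa$ rounds asks at least $M/12$ queries.*

We start with a single round. Preferring the smallest set that covers the positive examples is a familiar rule in learning from positive and unlabeled data [LLYL02]. We apply it to the error set of a hypothesis.

**Lemma 2** *Let $z$ be Boolean and $\alpha\le1/4$. Ask $\mathrm{EQ}_D(z)$ $\ell$ times, with $\ell$ as in Fact A. Let $\mu$ be the least distance from $z$ of a concept consistent with the answers. Let $W_z$ consist of the consistent $g$ with $(1-\alpha)\rho(g,z)\le\mu$. With probability at least $1-\delta$, we have $f\in W_z$ and*

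$$\rho(g,f)\le3\alpha\,\rho(g,z)\le4\alpha\,\rho(f,z)\qquad\text{for all }g\in W_z .$$

**Proof.** If the answer is "YES", all these distances are zero. Otherwise put $A=\{f\ne z\}$ and $B=\{g\ne z\}$. By Fact A we may assume $D(A\setminus B)\le\alpha D(A)$ for every consistent $g$. Then $\mu\ge(1-\alpha)D(A)$, so $f\in W_z$.

For $g\in W_z$ we have $D(A)\ge\mu\ge(1-\alpha)D(B)$. Therefore

$$\rho(g,f)=D(B)-D(A)+2D(A\setminus B)\le D(B)-(1-2\alpha)D(A)\le3\alpha D(B)\le4\alpha D(A).\ \diamond$$

**Proof of Theorem 1.** For part 1, the learner keeps a set $V\ni f$, initially $C$, and lowers its rank in each round. At rank 0 the diameter of $V$ is at most $2\eta$, and any member can be output.

Let $V$ have rank $r\ge1$. Scan its Cantor sets of level $r$ in order of increasing diameter. Keep $K$ if its distance from every set kept so far exceeds $M\operatorname{diam}K$. Fewer than $M$ sets are kept, since $M$ of them would form a Cantor set of level $r+1$.

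Let $Z$ contain one member of each kept set. Every level-$r$ set $K\subseteq V$ is within $M\operatorname{diam}K$ of a kept set of no larger diameter. So there is $z\in Z$ with

$$\rho(g,z)\le(M+2)\operatorname{diam}K\qquad\text{for all }g\in K. \tag{1}$$

Apply Lemma 2 to all $z\in Z$ in one round, with $\alpha=1/(7(M+2))$ and $\delta=1/(4M\kappa)$. Replace $V$ by $V\cap\bigcap_zW_z$, which still contains $f$. If a level-$r$ set $K$ survived, Lemma 2 and (1) would put all its members within $\frac37\operatorname{diam}K$ of $f$. This is impossible, since $\operatorname{diam}K>0$.

For part 2, take a learner with $\kappa-1$ rounds and $m$ queries. Let $K^0$ be a Cantor set of level $\kappa$, and let $K^t$ be a uniformly random part of $K^{t-1}$. Choose $f$ at random from the pair $K^{\kappa-1}$.

In a *fake run*, round $t$ is answered as if the target were a fixed representative $f_t$ of $K^t$. Given $K^{t-1}$, the queries of round $t$ in this run are independent of $K^t$.

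Let $h$ be such a query, and let $K'$ be a part of $K^{t-1}$ nearest to $h$. With probability $1-1/M$ we have $K^t\ne K'$. In that case

$$2\rho(h,f)\ge\rho(h,K^t)+\rho(h,K')\ge\rho(K^t,K')>M\rho(f,f_t).$$

The error measures of $h$ for the targets $f$ and $f_t$ are at distance $\rho(f,f_t)$. By Fact B, the true and fake runs can therefore be coupled to differ with probability at most $m(1/M+2/M)$.

The fake output is independent of the choice of $f$ within its pair, and it is within $\eta$ of at most one member of the pair. So the success probability is at most $1/2+3m/M$, and $m\ge M/12$. $\diamond$

**Corollary 3** *Under every known distribution, error $M^{-k}$ can be reached in $k$ rounds of $O(M(d\log M+\log k))$ queries.*

*Conversely, let $M$ be a power of two with $(4M)^{k+1}\le2^n$. For some class of at most $2^n$ concepts under the uniform distribution on $\{0,1\}^n$, reaching any error below $(4M)^{-k}/8$ in $k$ rounds takes at least $M/12$ queries.*

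**Proof.** For the upper bound, apply Lemma 2 with $\alpha=1/(4M)$ and $\delta=1/(4k)$, replace $z$ by a member of $W_z$, and repeat.

For the lower bound, let $X_j$, for $0\le j\le k$, be the strings that begin with $j\log(4M)$ zeros and then a one. Thus $D(X_j)=(4M)^{-j}/2$. On each $X_j$ a concept is one of the $M$ parities of the last $\log M$ bits, with only two parities allowed on $X_k$. It is 0 elsewhere.

Different parities on $X_j$ give distance at least $D(X_j)/2$. Concepts that agree on $X_0,\dots,X_j$ are within $D(X_j)/(4M)$ of each other. So the class is a Cantor set of level $k+1$, and Theorem 1 applies. $\diamond$

If P = NP, approximate counting [S85] finds a member of $W_z$ in polynomial time for every class with polynomial-time evaluation. A lower bound beyond Corollary 3 must therefore use an assumption or a restricted model, unless it separates P from NP.

## 4. Boosting with the Learner's Own Samples

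This section proves

**Theorem 4** *For all integers $k,\tau\ge1$ and $M\ge2$, a black-box learner reaches error $M^{-k}$ in $R(k,\tau)$ rounds, with $poly(n,w)\,M$ queries and work $poly(n,w)\,M^\tau$. Its hypotheses are deterministic, and its running time apart from the oracles is $poly(n,w)\,M^\tau$.*

### 4.1 The Booster

The booster overrules its current hypothesis $H$ only on a set $G$ where a sequence of concepts all contradict $H$. This unanimity rule follows Bshouty's booster [B04]. Shrinking a set by treating one's own samples from it as negative examples is the idea behind the densifiers of De, Diakonikolas and Servedio [DDS15]. We use the learner's samples for as long as they are reliable and affordable, and then turn to the teacher.

An error below $2^{-n}$ is zero for a deterministic hypothesis, so we may assume $k\le n+1$. Set

$$\epsilon=\frac1M,\quad L=2n+2,\quad\delta=\frac1{16kL},\quad a=w+\Big\lceil\log\frac1\delta\Big\rceil,\quad\alpha=\frac{\epsilon\delta}{34a},\quad\ell=\Big\lceil\frac a\alpha\Big\rceil .$$

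In the first round the learner asks each of the two constant hypotheses $\ell$ times. It lets $H$ be a concept consistent with the answers. It then runs $H\leftarrow\mathrm{Improve}(H,j)$ for $j=2,\dots,k$. A hypothesis that receives "YES" is output at once. If Cons returns "none", the learner gives up.

```
Improve(H, j)

1) G ← X;  b ← min(τ, j−1)
2) Ask EQ_D(H) ℓ times → S_H                      (one round)
3) Repeat n+1 times:                              (no queries)
      draw ⌊δ ε^(−b)⌋ uniform points
      if at least a of them lie in G, label the
      first a of those by H and call Veto on them
4) Repeat j−b times:                              (one round each)
      ask EQ_D(H ⊕ G) ℓ times and call Veto on the answers
5) Return H ⊕ G

Veto(S)

   g ← Cons(S ∪ S_H);   G ← G ∩ {x : g(x) ≠ H(x)}
```

### 4.2 The Analysis

**Proof of Theorem 4.** By Fact A, each batch of $\ell$ answers has the following property except with probability $\delta$. Every concept consistent with the batch errs on at most an $\alpha$ fraction of the error set from which the batch was drawn. In particular, the first $H$ has error at most $\alpha\le\epsilon$.

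Suppose $E=\{H\ne f\}$ has mass at most $\epsilon^{j-1}$. We show that $\mathrm{Improve}(H,j)$ returns a hypothesis of error at most $\epsilon^j$. The error set of $H\oplus G$ is $(E\setminus G)\cup(G\setminus E)$. There are at most $L$ calls to Veto, and each $g$ is consistent with $S_H$. So at all times

$$D(E\setminus G)\le L\alpha\epsilon^{j-1}\le\epsilon^j/2. \tag{2}$$

Consider an iteration of step 3. Some drawn point lies in $E$ with probability at most $\delta\epsilon^{-b}\epsilon^{j-1}\le\delta$. Otherwise all labels are correct and Cons succeeds.

Suppose also that $D(G)>16a\epsilon^b/\delta$. The expected number of points drawn in $G$ is then at least $8a$. By Chernoff's bound, fewer than $a$ are drawn with probability at most $e^{-a}\le\delta$. Some concept that differs from $H$ on more than half of $G$ agrees with $H$ on the $a$ chosen points with probability at most $2^{w-a}\le\delta$. Outside these events $D(G)$ is at least halved. A set halved $n+1$ times is empty, so after step 3

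$$D(G)\le16a\epsilon^b/\delta .$$

By (2), the error of $H\oplus G$ is now at most $17a\epsilon^b/\delta$. In an iteration of step 4, a point of $G\setminus E$ stays in $G$ only if $g$ errs on it. So the new $D(G\setminus E)$ is at most $\alpha$ times the previous error. With (2), induction gives error at most $\epsilon^{b+i}$ after $i$ iterations, for $1\le i\le j-b$.

A call of Improve fails with probability at most $\delta+3(n+1)\delta+n\delta=1/(8k)$. The total failure probability is below $1/4$.

The number of rounds is

$$1+\sum_{j=2}^k\big(1+\max(1,j-\tau)\big)=R(k,\tau). \tag{3}$$

Each round has at most $2\ell=poly(n,w)M$ queries. Each iteration of step 3 draws at most $M^\tau$ points. Each hypothesis combines at most $kL$ concepts. This gives the bounds on queries, work and time. $\diamond$

## 5. The Lower Bound for Black-Box Learners

We now show that no round can be saved.

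**Theorem 5** *Let $n$ be sufficiently large and $X=\{0,1\}^n$. Let $k,\tau\ge1$ and $M\ge n^3$ be integers with $M^{k+3}\le2^n$. There is $w=O(n^3(n+\tau\log M))$ for which the following holds.*

*Take any black-box learner with at most $M/n^3$ queries, work $M^\tau$ and fewer than $R(k+1,\tau)$ rounds. For some class, oracles and target, its error exceeds $M^{-k}/n^5$ with probability at least $1/2$.*

### 5.1 The Class

Put

$$R=R(k+1,\tau),\quad\epsilon=\frac1M,\quad\gamma=\frac1{100R},\quad m=\Big\lfloor\frac M{n^3}\Big\rfloor,\quad T=M^\tau,\quad v=3n+\lceil\log T\rceil .$$

Then $R\le n^2$, $\epsilon\le\gamma$ and

$$2^n\gamma^2\epsilon^k\ge\gamma^2M^3\ge n^4m^3. \tag{4}$$

Each point of $X$ independently receives a *color* $c\in\{0,\dots,R\}$, with probability $p_c$. The colors $1,\dots,R$ are divided into consecutive *stages* $j=1,\dots,k+1$.

- Stage $j$ begins with one *positive* color, of probability $\gamma\epsilon^{j-1}$.
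- For $j\ge2$ this is followed by *negative* colors of probabilities $\gamma^2\epsilon^b$, for $b=\min(\tau,j-1),\dots,j-1$ in this order.

By (3) this makes $R$ colors. The negative colors have total probability at most $\gamma\epsilon$. Color 0 takes the remaining probability $p_0\ge1-3\gamma$. The target $f$ is 1 exactly on the positive colors.

A stage with at least two negative colors is called *rare*. Such a stage has $j\ge\tau+2$, so its total probability is at most $\gamma\epsilon^{\tau+1}+2\gamma^2\epsilon^\tau\le\gamma/T$.

Let $F_0=0$. For $t\ge1$, the function $F_t$ agrees with $f$ on the colors $0,\dots,t$. It is 1 on the later colors of the stage of $t$, and 0 on all later stages. Thus $F_R=f$. The class is

$$C=\{F_t\oplus Y:\ 0\le t\le R,\ |Y|\le2v(R-t)\}.$$

Choose independent uniform passwords $\pi_1,\dots,\pi_R\in\{0,1\}^v$, and let $\pi_0=0^v$. The name of $F_t\oplus Y$ is $(t,\pi_t,Y)$, padded to length $w=O(n^3v)$. Every other string names $F_0$.

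On a sample with no contradictory labels, Cons finds the least $t$ such that $F_t$ disagrees with the sample on a set $Y$ of at most $2v(R-t)$ points. It returns $(t,\pi_t,Y)$. In all other cases it returns "none". This is a correct oracle for $C$. The allowance for exceptions decreases with $t$ so that Cons cannot be used to test the label of a single point.

The *oracles of depth $t$* are defined in the same way from $F_0,\dots,F_t$ only. These functions divide the colors, and so the points, into *cells*:

- The *zero cell* consists of color 0 and all stages not yet begun.
- The *open cell* consists of the positive color of the stage of $t$ and the colors of that stage after $t$.
- Every other color is a cell by itself.

### 5.2 The Restricted Run

Let $\omega$ denote the coloring and the passwords, and fix the learner's coins. We may assume that the learner keeps to its resource bounds on every sequence of answers and uses exactly $R-1$ rounds. Its output is treated as a query of round $R$ that is not answered. We say that round $t$ belongs to the stage of color $t$.

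In the *restricted run*, the hypotheses of round $t$ use the oracles of depth $t-1$. So does the learner's computation just before that round. The queries of a round are answered one by one.

During round $t$, the *state* $\sigma$ consists of $F_1,\dots,F_{t-1}$, their passwords, and the answers so far together with their colors. It determines all queries up to and including round $t$. Points returned as answers are *marked*.

Write $\Pr_\sigma$ and $\mathbf E_\sigma$ for the original distribution of $\omega$ conditioned on agreeing with $\sigma$. Under it the colors of unmarked points are independent, with probabilities proportional to $p_c$ within their cells. For a query $h$ about to be answered in state $\sigma$, put

$$e(h)=\sum_x|h(x)-f(x)|,\qquad\bar e(h)=\mathbf E_\sigma\,e(h).$$

We *stop* the restricted run in three cases:

- (a) at the start, if some color $c$ has fewer than $p_c2^n/2+m$ points;
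- (b) before an answer or at the output, if $e(h)<(1-\frac1{2m})\bar e(h)$;
- (c) after an answer in round $t$ whose color exceeds $t$.

Consider round $t$, in stage $j$, of a run that has not stopped. The depth-$(t-1)$ cell of color $t$ also contains a color with the opposite label. This is color 0 or the positive color of stage $j$. Both it and color $t$ have probability at least $\gamma^2\epsilon^{j-1}$.

If the cell has total probability $p$, then by (a) it has at least $p2^n/2$ unmarked points. Each contributes at least $\gamma^2\epsilon^{j-1}/p$ to $\bar e(h)$, whatever value $h$ takes there. With (4),

$$\bar e(h)\ge2^n\gamma^2\epsilon^{j-1}/2\ge n^4m^3/2. \tag{5}$$

Now fix $0\le t<R$, an index $1\le i\le m$, an input $x$ and coins $\xi$ for a hypothesis. Let $\Gamma(t,i,x,\xi)$ be the learner's computation just before round $t+1$, followed by the evaluation on $(x,\xi)$ of the $i$th hypothesis of that round, if there is one. It runs with the oracles of depth $t$. It *breaks* if the full oracles would answer one of its calls differently. Put

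$$Z=\sum_{t,i,x}\Pr_\xi[\Gamma(t,i,x,\xi)\text{ breaks}],$$

where $t$ ranges over the values for which the restricted run reaches round $t+1$ without stopping. We prove three claims.

**Claim 6** *Fix a moment of the run: just before the $i$th query is handled, or the end of round $t$. Let $\phi(\sigma,\omega)\ge0$ be evaluated at that moment, and be 0 if the run stops earlier. Then $\mathbf E\,\phi\le2\max_\sigma\mathbf E_\sigma\phi$. The maximum is over the states that can occur at that moment without stopping.*

**Claim 7** *The restricted run stops with probability $o(1)$.*

**Claim 8** *$\mathbf E\,Z=o(1)$.*

**Proof of Claim 6.** Let $\sigma$ record the answers $x_1,x_2,\dots$ to the queries $h_1,h_2,\dots$. The number

$$\lambda(\sigma)=\prod_l\frac{|h_l(x_l)-f(x_l)|}{\bar e(h_l)}$$

is determined by $\sigma$. Given an $\omega$ that agrees with $\sigma$, rule (b) shows that the run reaches $\sigma$ with probability at most $(1-\frac1{2m})^{-m}\lambda(\sigma)\le2\lambda(\sigma)$. Hence

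$$\mathbf E\,\phi\le2\sum_\sigma\Pr[\omega\text{ agrees with }\sigma]\,\lambda(\sigma)\,\mathbf E_\sigma\phi .$$

It remains to see that the weights $\Pr[\omega\text{ agrees with }\sigma]\lambda(\sigma)$ sum to at most 1. The empty state has weight 1. Adding $F_t$ and $\pi_t$ to a state splits its weight among the extensions. Adding an answer $x$ of color $c$ and label $y$ multiplies the weight by

$$\Pr_\sigma[x\text{ has color }c]\,|h(x)-y|/\bar e(h),$$

and these factors sum to 1 over $(x,c)$. $\diamond$

**Proof of Claim 7.** By (4) and Chebyshev's inequality, (a) has probability $O(R/n^4)$.

Under $\Pr_\sigma$, the quantity $e(h)$ is a sum of independent variables in $[0,1]$, so its variance is at most $\bar e(h)$. Thus (b) has $\Pr_\sigma$-probability at most $4m^2/\bar e(h)\le8/(n^4m)$. By Claim 6 its total probability over all queries is $O(1/n^4)$.

For (c), consider round $t$, in stage $j$. Let $e'(h)$ be the part of $e(h)$ that comes from colors above $t$. No marked point contributes to it. There are three kinds of such colors.

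- Negative colors in the zero cell share their cell and their label with color 0. Their total probability is at most $\epsilon p_0$. So they contribute at most $\epsilon\bar e(h)$ to $\mathbf E_\sigma e'(h)$.
- Negative colors in the open cell share their cell and their label with color $t$. Their total probability is at most $2\epsilon p_t$. So they contribute at most $2\epsilon\bar e(h)$.
- Positive colors of later stages have in expectation at most $4\cdot2^n\gamma\epsilon^j$ points. By (5) this is at most $(8\epsilon/\gamma)\bar e(h)$.

So $\mathbf E_\sigma e'(h)\le(11\epsilon/\gamma)\bar e(h)$. When (b) does not apply, the answer has color above $t$ with probability $e'(h)/e(h)\le2e'(h)/\bar e(h)$. By Claim 6, (c) has total probability at most $44m\epsilon/\gamma=O(1/n)$. $\diamond$

**Proof of Claim 8.** There are at most $2^{2n}$ triples $(t,i,x)$. It suffices to show that each fixed $\Gamma=\Gamma(t,i,x,\xi)$ is reached and breaks with probability $O(2^{-3n})$. Say that $\Gamma$ *touches* the points in its oracle calls. It makes at most $2T$ calls and touches at most $2T$ points.

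*The teacher's help is limited.* Call $\Gamma$ *lucky* if it touches more than $\beta=5nm$ points of rare stages. There are at most $2^{2nm}$ lists of answers. Fix one, use it in place of the teacher, and run the learner from the start to the end of $\Gamma$.

This procedure depends on the coloring only at the points it touches, of which there are at most $2T$. A new point lies in a rare stage with probability at most $R\gamma/T\le1/(4T)$. By Fact C and a union bound over the lists, $\Gamma$ is lucky with probability at most $2^{2nm-\beta}\le2^{-3n}$.

For the rest of the proof we use Claim 6 and work under $\Pr_\sigma$. Here $\sigma$ is the state at the end of round $t$, or the empty state if $t=0$. For $t\ge1$ it does not yet contain $F_t$.

*Calls to Eval.* Such a call breaks $\Gamma$ only if it contains a password $\pi_{t'}$ with $t'>t$. These passwords are independent of $\Gamma$, so the probability is at most $2T2^{-v}$.

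*Calls to Cons.* Suppose $\mathrm{Cons}(S)$ breaks $\Gamma$. Then $F_t$ disagrees with $S$ on more than $2v(R-t)$ points, while some $F_{t'}$ with $t'>t$ disagrees on at most $2v(R-t-1)$. Let $Y_S$ be the first $2v(R-t)$ points where $F_t$ disagrees with $S$.

At least $2v$ points of $Y_S$ have $F_{t'}\ne F_t$, and hence have color above $t$. They are unmarked, and each lies in the zero cell or the open cell of depth $t$. One of these two cells contains at least $v$ of them.

Condition also on $F_t$ and $\pi_t$. This fixes $\Gamma$ and all the sets $Y_S$. An unmarked point of the zero cell has color above $t$ with probability at most $4\gamma$. The same holds in the open cell if that cell has at most one negative color. For a given call and such a cell, Fact C bounds the probability of $v$ points of color above $t$ by $(8eR\gamma)^v\le2^{-v}$. Over all calls this gives at most $4T2^{-v}$.

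It remains to treat an open cell with two or more negative colors. Its stage is rare. We drop the conditioning on $F_t$, and bound the probability that $\Gamma$ is not lucky and touches $v$ unmarked points of this cell. Note that $\Gamma$ learns $F_t$ only at the points it touches.

If color $t$ is positive, each unmarked point of the previous zero cell enters the open cell independently, with probability at most $2\gamma/T$. Fact C gives the bound $(4\gamma)^v\le2^{-v}$.

If color $t$ is negative, let $p_t=\gamma^2\epsilon^b$. Two more negative colors follow it in its stage $j$, so $j-1\ge b+2$. Each unmarked point of the previous open cell stays in the open cell independently, with probability at most

$$\frac{2\gamma^2\epsilon^{b+1}+\gamma\epsilon^{b+2}}{\gamma^2\epsilon^b}\le3\epsilon .$$

Unless $\Gamma$ is lucky, it touches at most $\beta$ points of the previous open cell. Fact C, applied to the first $\beta$ such points, gives the bound $(3\epsilon\beta)^v\le(15/n^2)^v\le2^{-v}$.

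Altogether the probability is at most $2^{-3n}+2(6T+1)2^{-v}=O(2^{-3n})$. $\diamond$

**Proof of Theorem 5.** Use the same $\omega$ for the true run and the restricted run, and couple their answers by Fact B. Until the restricted run stops, the two can separate in only two ways.

First, the learner's own computation may break, and then $Z\ge1$. Second, the two answers to a query $h$ may differ. Since $e(h)\ge1$, this has probability at most $\sum_x\Pr_\xi[\Gamma\text{ breaks}]$, where $\Gamma$ ranges over the evaluations of that query. So the runs separate with probability at most $2\,\mathbf E Z$.

By Claims 7 and 8, with probability $1-o(1)$ there is no stop, the two runs output the same program, and $Z<1$. By (5) and rule (b), the error of this program with the full oracles is at least

$$\gamma^2\epsilon^k/4-Z/2^n>M^{-k}/n^5 .$$

This holds for every setting of the learner's coins. Averaging gives a fixed $\omega$ as required. $\diamond$

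### 5.3 The Complexity of Exact Learning

**Corollary 9** *Consider exact learning of classes of $2^{poly(n)}$ concepts over $\{0,1\}^n$ from polynomially many uniform counterexamples. In the worst case it takes $\Theta(n/\log n)$ rounds with unlimited computation, and $\Theta(n^2/\log^2n)$ rounds for black-box learners with polynomial work. The constants depend on the polynomials.*

**Proof.** For the upper bounds take $M=n$ and $k=\lfloor n/\log n\rfloor+1$ in Corollary 3 and Theorem 4. For the lower bounds let $M$ be a sufficiently large polynomial in $n$, and take the largest $k$ allowed in Corollary 3 and Theorem 5. Then $k=\Theta(n/\log n)$. Both theorems are used with $\tau=1$, and Theorem 5 then has $w=O(n^4)$. $\diamond$

In the same way, the best error of a polynomial-time black-box learner with $\log n$ rounds is $n^{-\Theta(\sqrt{\log n})}$. The parallel booster of [BG02] reaches $n^{-\Theta(\log\log n)}$ with that many rounds.

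## 6. The Lower Bound for Polynomial-Time Learners

Let $k$ be constant and $M$ polynomial. Theorem 4 with $\tau=k$ reaches error $M^{-k}$ in $2k-1$ rounds, in polynomial time whenever Eval and Cons run in polynomial time. We show that this is optimal without the black-box restriction. Hypotheses are now polynomial-size randomized circuits.

**LWE assumption** [R09]. There are a prime $q$ with $\lambda\le q\le\lambda^{O(1)}$ and a noise distribution on $\mathbb F_q$ with the following properties. The noise $e$ satisfies $|e|<q/4$ except with probability negligible in $\lambda$. For random $s\in\mathbb F_q^\lambda$, no polynomial-time algorithm distinguishes a source of pairs $(a,\langle s,a\rangle+e)$, with $a$ uniform, from a source of uniform pairs with non-negligible advantage.

**Theorem 10** *Assume LWE, fix integers $k\ge1$ and $c\ge3$, and let $M=q^c$. There is a class with $n,w=O(\lambda^2\log q)$ and polynomial-time Eval and Cons for which the following holds under the uniform distribution. Every polynomial-time learner with $2k$ rounds and at most $M/q^2$ queries has, for some target, error $\Omega(M^{-k}/q)$ with probability $1-o(1)$.*

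For large $c$ the lost factors are arbitrarily small powers of $M$. So $2k$ rounds give exponent $k$ in polynomial time, against $2k$ with unlimited computation.

**Proof.** A *disequation* for $s$ is a uniform pair $(a,y)$ with $y\ne\langle s,a\rangle$. Such samples are studied in [FIMSS03]. Map a pair $(a,y)$ to $(ua,\,u(y+\lfloor q/2\rfloor))$, with $u$ uniform and nonzero. This takes LWE pairs to disequations, up to negligible error, and uniform pairs to uniform pairs. So disequations are indistinguishable from uniform pairs.

Let $X$ be the disjoint union of $k+1$ copies $X_1,\dots,X_{k+1}$ of $\mathbb F_q^\lambda\times\mathbb F_q\times\mathbb F_q^\lambda\times\mathbb F_q^{ck}$, with points $(a,y,a',y')$. On each copy a concept is a difference $U\setminus W$ of two affine subspaces, possibly empty.

Cons is the closure algorithm for nested differences [HSW90]. On each copy it lets $U$ be the affine span of the positive points, lets $W$ be the affine span of the negative points in $U$, and checks consistency. If some $U^*\setminus W^*$ is consistent, then $U\subseteq U^*$ and $W\subseteq W^*$, so $U\setminus W$ is consistent too.

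We choose the target at random. Let $G_j\subseteq X_j$ be the set where the first $c(j-1)$ coordinates of $y'$ equal a uniformly random affine function of $a'$. Let $N_j\subseteq G_j$ be the set where $y=\langle s_j,a\rangle$, for a random $s_j$. The target is 1 on the sets $P_j=G_j\setminus N_j$. Note that $D(G_j)=M^{-(j-1)}/(k+1)$.

Treat the output as a query of round $2k+1$. Stage 1 consists of round 1, and stage $j\ge2$ consists of rounds $2j-2$ and $2j-1$. In the *restricted run*, the teacher in stage $j$ draws errors from a modified measure on labeled points:

- Every point of the copies $X_i$ with $i>j$ is labeled 0.
- In round $2j-2$ only, a second copy of $P_j$, labeled 0, is added.

Thus the answers before stage $j$ are independent of $G_j$ and $s_j$. In round $2j-2$ the modified measure on $X_j$ is all of $X_j$ labeled 0, plus $P_j$ labeled 1. It can be sampled using only $G_j$ and disequations for $s_j$.

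Call a query $h$ of stage $j$ *sharp* if its error conditioned on $G_j$ is below $1/(2q)$. A query that is not sharp has error at least $\eta_j=D(G_j)/(2q)$. The first modification changes its error measure by at most

$$\sum_{i>j}D(G_i)\le4q\eta_j/M, \tag{6}$$

and the second only adds mass. So its restricted answer can be produced by rejection sampling in polynomial time, with negligible failure probability.

We claim that the restricted run has a sharp query only with negligible probability. Otherwise, for some $j$, the first sharp query occurs in stage $j$ with non-negligible probability.

Write $h(A)$ for the average of $h$ on a set $A$. The conditional error on $G_j$ is $(1-\frac1q)(1-h(P_j))+\frac1qh(N_j)$. Hence a sharp query has $h(P_j)-h(N_j)>1/2$, and so $h(P_j)-h(G_j)>1/(2q)$.

A distinguisher chooses all the $G_i$, and the $s_i$ with $i<j$. It uses its source in place of disequations for $s_j$, and simulates the restricted run up to the queries of round $2j-1$. It rejects if rejection sampling runs out of time.

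As each query of stage $j$ appears, the distinguisher estimates two averages of it to within $1/(10q)$. One is over $G_j$. The other is over points of $G_j$ whose pair $(a,y)$ comes fresh from the source. It accepts if the estimates differ by more than $1/(4q)$. On disequations it accepts with non-negligible probability. On uniform pairs the two averages are equal, so it accepts with negligible probability. This contradicts LWE and proves the claim.

Finally, couple the true and restricted runs by Fact B. For a query that is not sharp, (6) contributes at most $4q/M$.

In round $2j-2$, the second modification adds mass at most $D(G_j)h(G_j)$. The restricted error measure has mass at least $D(X_j)h(X_j)$. Here $j\ge2$, the query is independent of $G_j$, and each point of $X_j$ lies in $G_j$ with probability $M^{-(j-1)}$. So this modification contributes at most $1/M$ in expectation.

The runs therefore differ with probability at most $(M/q^2)(4q+1)/M+o(1)=o(1)$. With probability $1-o(1)$ the true output is not sharp, and its error is at least $\eta_{k+1}=\Omega(M^{-k}/q)$. Averaging gives a fixed target. $\diamond$

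## 7. Open Problems

1. Can the quadratic lower bound of Corollary 9 be derived for all polynomial-time learners from a standard assumption? The proof of Theorem 10 simulates the teacher in time about the inverse of the error. A simulator with that much time can also hit the rare stages.

2. Can halfspaces over $\{0,1\}^n$ be learned exactly from uniform counterexamples in polynomial time and $O(n/\log n)$ rounds?

3. Theorem 1 leaves a gap between $M$ and about $dM^2$ queries per round. Is there a rank that determines the number of queries as sharply as the number of rounds?

4. What replaces $R(k,\tau)$ if the learner has an oracle that minimizes the number of disagreements with a sample?
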